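# A Short Proof of the Error Analysis of Regularized LDA with a Nonlinear Covariance Matrix Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear discriminant analysis (LDA) needs regularization when the number of features is comparable to the number of training samples. The NL-RLDA classifier of Mahadi et al. replaces the inverse of the sample covariance matrix $S$ by $S(S+\gamma I)^{-2}$. Its analysis consists of two theorems, which give the asymptotic misclassification rate and a consistent estimator of that rate. We derive both from one Gaussian integration by parts, applied to a product of two resolvents. The proof imports no deterministic equivalent and uses no leave-one-out expansion, and the consistent estimator is obtained without a fixed-point equation. Some of the formulas originally printed are incorrect, as a closed-form example shows. We prove the corrected theorems under the original assumptions.

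## I. Introduction

LDA assigns a class by thresholding a linear score built from the sample means and the inverse sample covariance matrix. In high dimensions this inverse is unstable or does not exist, so it is regularized [2]. For ridge regularization, the misclassification rate is well understood when the dimension and the sample size grow together [3]–[5]. More general functions of the sample covariance matrix are studied in [6] and, for random class means, in [7].

Mahadi et al. [1] introduced the NL-RLDA classifier, which uses $H=S(S+\gamma I)^{-2}$. The difficulty in its analysis is the product $H\Sigma H$, where $\Sigma$ is the population covariance matrix. They split this product into three kinds of resolvent terms and treat each kind twice. The asymptotic rate comes from deterministic equivalents imported from [8], [9], and the consistent estimator comes from a separate leave-one-out calculation.

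Our proof rests on one relation: between two resolvents, $\Sigma$ can be replaced by a scalar multiple of $S$. This relation is known. The closest work is that of Stark and Dörnemann [10, Lemma 3.1]. They prove it, with deterministic scalars and without Gaussianity, through averaging bounds for leave-one-out quadratic forms. They also make the reduction from two resolvents to one that we use in Appendix B. A diagrammatic treatment of two-resolvent equivalents is given in [11]. With data-dependent scalars, the relation is a form of generalized cross-validation. It appears in that form for Gaussian regression in [13], following the Stein-identity method of Bellec [12], which is also the model for our Appendix D.

The ingredients of our argument have precedents too. Gaussian integration by parts is a standard tool for resolvents [14]. Bounding a moment in terms of itself is an idea used in [15], [16]. Differentiating a limit by compactness is done in [5], and our treatment of the sample means follows [1], [3]. We prove each of these steps in the form needed.

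This paper makes three contributions.

- We obtain the two-resolvent relation from one exact identity and a one-line moment bound. Both theorems of [1] then follow by differentiation, without splitting $H\Sigma H$.
- We correct the formulas of [1] and show that a correction is necessary.
- We cover the case where the variance of the score tends to zero. The assumptions of [1] allow this case, but the proof there does not treat it. Appendix D is needed only for this case and for a convergence rate.

Section II describes the classifier. Section III states the theorems, Section IV compares them with the printed versions, and Section V concludes. The proofs are in the appendices.

### A. Notations

The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius and trace norms are written $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $C$ do not depend on $n$. A dot denotes the derivative in the parameter $t$.

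For scalars, $f\asymp g$ means $f-g\to0$ almost surely (a.s.). For matrix functions of $S$, $B_1\asymp B_2$ means $\operatorname{tr}[\Theta(B_1-B_2)]\asymp0$ for every sequence $\Theta$ that is independent of $S$ and has a.s. bounded trace norm. This relation is preserved under multiplication by bounded deterministic matrices and by a.s. bounded random scalars.

## II. Background

For $i=0,1$, we observe $n_i$ independent samples from $\mathcal N(\mu_i,\Sigma)$ in $\mathbb R^p$, where $\Sigma\ne0$. Let $m_i$ be the sample means and $S$ the pooled sample covariance matrix. Put

$$n=n_0+n_1,\quad N=n-2,\quad \kappa=\frac1{n_0}+\frac1{n_1},\quad \mu=\mu_0-\mu_1,\quad m=m_0-m_1 .$$

Fix $\gamma>0$ and let $H=S(S+\gamma I)^{-2}$. The NL-RLDA classifier assigns a vector $y$ to class 0 when its score

$$G(y)=\Big(y-\frac{m_0+m_1}{2}\Big)^THm$$

exceeds $\hat\tau=\log(n_1/n_0)$. Given the training data, the score of a new sample from class $i$ is Gaussian with mean $G(\mu_i)$ and variance $D=m^TH\Sigma Hm$. The conditional misclassification rate of that class is therefore

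$$\varepsilon_i=\Phi\big(A_i/\sqrt D\big),\qquad A_i=(-1)^{i+1}G(\mu_i)+(-1)^i\hat\tau ,$$

where $\Phi$ is the standard normal distribution function. The condition $Sm\neq0$ imposed in [1] says that $D>0$, and it holds with probability one.

## III. The Proposed Analysis

### A. Definitions

We use a resolvent parameter $t\ge0$. Let $x_t\in(0,1]$ be the solution of

$$\psi(t,x):=x+\frac1N\operatorname{tr}\big[I-(I+tx\Sigma)^{-1}\big]=1. \tag{1}$$

It exists and is unique because $\psi(t,0)=0$ and $\partial_x\psi\ge1$. Table I lists the other quantities.

**Table I. Definitions**

| Computed from the data | Deterministic |
|---|---|
| $R_t=(I+tS)^{-1}$ | $\bar R_t=(I+tx_t\Sigma)^{-1}$ |
| $\hat x_t=1-\frac1N\operatorname{tr}[I-R_t]$ | $c_{s,t}=1-\frac1N\operatorname{tr}[(I-\bar R_s)(I-\bar R_t)]$ |
| $K_t=R_t/\hat x_t$ | $M_{s,t}=\bar R_s\Sigma\bar R_t/c_{s,t}$ |

In this parametrization $H$ is a derivative: $H=-t^2\dot R_t$ at $t=1/\gamma$. At the same value of $t$, define

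$$L=-t^2\dot K_t=\frac{H}{\hat x_t}-\frac{\operatorname{tr}H}{N\hat x_t^2}\,R_t,\qquad \bar H=-t^2\,\partial_t\bar R_t,\qquad \eta_\Theta=t^4\,\partial_s\partial_t\operatorname{tr}[\Theta M_{s,t}]\Big|_{s=t}.$$

The relation behind both theorems is

$$R_s\Sigma R_t\asymp K_sSK_t\qquad(s\ge0,\ t>0). \tag{2}$$

Differentiating it in $t$ at $s=0$, and then in both variables, gives

$$\Sigma H\asymp SL,\qquad H\Sigma H\asymp LSL. \tag{3}$$

Appendix A proves (2) and (3).

### B. Asymptotic Performance

We work under the four assumptions of [1].

- **Assumption 1:** $p/n\to d\in(0,\infty)$.
- **Assumption 2:** $n_i/n\to d_i>0$ for $i=0,1$.
- **Assumption 3:** $\limsup\|\Sigma\|<\infty$.
- **Assumption 4:** $\limsup\|\mu\|<\infty$.

**Theorem 1.** *Under Assumptions 1–4,*

$$G(\mu_i)\asymp\frac{(-1)^i}{2}\mu^T\bar H\mu+\frac12\Big(\frac1{n_1}-\frac1{n_0}\Big)\operatorname{tr}[\Sigma\bar H],\qquad D\asymp\widetilde D:=\eta_{\mu\mu^T}+\kappa\,\eta_\Sigma .$$

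The proof is in Appendix B.

### C. The Consistent Estimator

**Theorem 2.** *Let $\hat\theta=\operatorname{tr}[SL]$, $\hat D=m^TLSLm$, and*

$$\hat\varepsilon_i=\Phi\big(\hat A_i/\sqrt{\hat D}\big),\qquad \hat A_i=(-1)^{i+1}G(m_i)+\frac{\hat\theta}{n_i}+(-1)^i\hat\tau ,$$

*with $\hat\varepsilon_i$ defined arbitrarily if $\hat D=0$. Under Assumptions 1–4, $\hat\varepsilon_i$ is a consistent estimator of $\varepsilon_i$. More precisely:*

*(a) $\hat A_i\asymp A_i$ and $\hat D\asymp D$. Hence $\hat\varepsilon_i\asymp\varepsilon_i$ if $\liminf\widetilde D>0$, which holds in particular if $\liminf\operatorname{tr}[\Sigma]/p>0$.*

*(b) In all cases, $\hat\varepsilon_i-\varepsilon_i=O_P(n^{-1/2})$.*

Part (a) is proved in Appendix C and part (b) in Appendix D.

*Remark 1.* Suppose that $\gamma$ is chosen from a fixed finite grid by minimizing $\sum_i(n_i/n)\hat\varepsilon_i$, as in [1]. By (b), the resulting value of $\sum_i(n_i/n)\varepsilon_i$ is within $O_P(n^{-1/2})$ of its minimum over the grid.

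## IV. Evaluation of the Printed Formulas

### A. Term-by-Term Comparison

We refer to the arXiv version of [1]. Its notation is $z=-1/t$, $Q=tR_t$ and $1+\hat e=1/\hat x_t$, and a prime denotes $d/dz=t^2\,d/dt$. We take $\hat e$ from Appendix C of [1], since the version in its Theorem 2 has a stray square. There are four further differences.

1. In the equivalent of $G(\mu_i)$, [1] multiplies the trace term by $(-1)^i$ as well. This fails for $\mu=0$, $\Sigma=I$ and $d_0\neq d_1$. There $G(\mu_0)=G(\mu_1)$ identically, while the printed limits are opposite and nonzero.

2. The long display for $\eta_\Theta$ in [1] is the expansion of our mixed derivative after three repairs. One reads $w$ as $x$, reverses the sign of $\phi\tilde\phi'+\phi'\tilde\phi$, and removes the square from the denominator of the second term.

3. The printed $\hat\theta_G$, with $1/n$ read as $1/N$, simplifies to $\hat e+z\hat e'=\hat\theta/N$. A factor $N$ is therefore missing.

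4. Since $L=(z(1+\hat e)Q)'$, the printed variance estimator $D_c$ agrees with $\hat D$ except in the term carrying $z^2$. That term should be $z^2\|S^{1/2}((1+\hat e)Q)'m\|^2$. It is printed as $z^2(1+\hat e)^4m^TQ^2SQ^2m$.

### B. A Closed-Form Example

The fourth difference changes the limit. Take $\Sigma=I$, $p=N$, $n_0=n_1$, $\|\mu\|=1$ and $\gamma=1/2$. Equation (1) gives $t=x^{-2}-x^{-1}$ and $\bar R_t=x_tI$. At $t=2$, the function $x_t$ and its first three derivatives equal $\frac12,-\frac1{12},\frac5{108},-\frac{29}{648}$.

Appendix B shows that $R_t\asymp\bar R_t$, together with all derivatives. Using also $R=I-2SR$, we obtain

$$SR^2\asymp\tfrac1{12}I,\quad SR^3\asymp\tfrac1{27}I,\quad SR^4\asymp\tfrac5{243}I,\quad H\asymp\tfrac13I,\quad H^2\asymp\tfrac{32}{243}I .$$

Moreover $1+\hat e\to2$, $z\hat e'\to-\frac23$, $\|m\|^2\to5$ and $A_i\to-\frac16$. Hence

$$D\to\tfrac{160}{243},\qquad\text{but}\qquad D_c\asymp m^T\big(64SR^4-32SR^3+\tfrac{16}3SR^2\big)m\to\tfrac{700}{243}.$$

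The true error tends to about $0.42$. The printed estimator tends to about $0.31$, or to about $0.46$ if only the factor $N$ is restored.

*Remark 2.* The almost sure conclusion $\hat\varepsilon_i\asymp\varepsilon_i$ can fail when $\widetilde D\to0$. Take $\Sigma=\operatorname{diag}(1,0,\dots,0)$, $\mu=0$, $n_0=n_1$, and independent training sets for different $n$. The problem is one-dimensional, with $S\to1$, $L/H\to1$ and $\varepsilon_0\to\frac12$ a.s. The events $\|m\|\le1/n$ have probability of order $n^{-1/2}$, so they occur infinitely often. On them $\hat\varepsilon_0\ge\Phi(2)-o(1)$. By continuity, the same happens after adding a sufficiently small multiple of $I$, depending on $n$, to $\Sigma$.

## V. Conclusion

The matrix used by NL-RLDA is the derivative of a resolvent. Its error analysis therefore reduces to one relation between two resolvents, which for Gaussian data follows from an integration by parts. This gives the asymptotic rate and a corrected consistent estimator together.

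## Appendix A: Mathematical Tools

By Cochran's theorem, $S$ and the two vectors $\zeta_i=m_i-\mu_i\sim\mathcal N(0,\Sigma/n_i)$ are mutually independent, and we may write

$$S=XX^T,\qquad X=\Sigma^{1/2}Z/\sqrt N,$$

where $Z$ is a $p\times N$ standard Gaussian matrix. In particular, $\hat x_t=\frac1N\operatorname{tr}[(I_N+tX^TX)^{-1}]$ is positive and nonincreasing in $t$.

Write $\partial_{jk}=\partial/\partial Z_{jk}$. For a $p\times N$ matrix function $U(Z)$, let $\delta(U)=\sum_{j,k}(Z_{jk}U_{jk}-\partial_{jk}U_{jk})$. Gaussian integration by parts states that

$$\mathbb E[f\,\delta(U)]=\mathbb E\langle\nabla f,U\rangle \tag{4}$$

for smooth $f$ and $U$ that, together with their derivatives, grow at most polynomially.

**Lemma 1.** *Relation (2) holds. Moreover, a.s., $1/\hat x_t$ is bounded uniformly in $n$ on every bounded interval of $t$.*

*Proof.* Fix $s\ge0$ and $t>0$, and set

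$$\alpha_s=1+\frac sN\operatorname{tr}[\Sigma R_s],\qquad \Delta_{s,t}=\alpha_sR_sSR_t-\hat x_tR_s\Sigma R_t .$$

For deterministic vectors $a$ and $b$, take

$$u=\Sigma^{1/2}R_sa,\qquad v=X^TR_tb,\qquad U=uv^T/\sqrt N .$$

Then $\langle Z,U\rangle=a^TR_sSR_tb$. The rule $dR_t=-tR_t(dX\,X^T+X\,dX^T)R_t$ gives

$$\sum_j\partial_{jk}u_j=-\frac{s}{\sqrt N}\Big[\operatorname{tr}[\Sigma R_s]\,X^TR_sa+X^TR_s\Sigma R_sa\Big]_k,$$

$$\sum_k\partial_{jk}v_k=\frac1{\sqrt N}\Big[N\hat x_t\,\Sigma^{1/2}R_tb-t\,\Sigma^{1/2}R_tSR_tb\Big]_j .$$

Pair the first line with $v$ and the second with $u$, and use $tSR_t=I-R_t$. This yields the exact identity

$$\xi:=\delta(U)=a^T\Delta_{s,t}b+\frac1N\,a^TR_s\Sigma(2I-R_s-R_t)R_tb. \tag{5}$$

Now let $\|a\|=\|b\|=1$. Since $\|R_t\|\le1$ and $\|R_tX\|\le1/(2\sqrt t)$, we have $\|U\|_F\le C/\sqrt N$ and $\|dR_t\|\le\sqrt t\,\|dX\|$. Thus $R_s$, $R_t$, $SR_t=(I-R_t)/t$, $\alpha_s$ and $\hat x_t$ are bounded and $C/\sqrt N$-Lipschitz in $Z$. By (5), so is $\xi$. Applying (4) with $f=\xi^3$ gives

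$$\mathbb E\xi^4=3\,\mathbb E\big[\xi^2\langle\nabla\xi,U\rangle\big]\le\frac CN\,(\mathbb E\xi^4)^{1/2}.$$

Hence $\mathbb E\xi^4\le C/N^2$. The last term of (5) is $O(1/N)$, so $\mathbb E(a^T\Delta_{s,t}b)^4\le C/N^2$ as well.

For $\Theta$ independent of $S$, condition on $\Theta$ and apply Minkowski's inequality to its singular value decomposition. The fourth moment of $\operatorname{tr}[\Theta\Delta_{s,t}]/\|\Theta\|_*$ is then at most $C/N^2$. By the Borel–Cantelli lemma, $\Delta_{s,t}\asymp0$.

It remains to remove $\alpha_s$. Directly from the definitions,

$$1-\alpha_t\hat x_t=\frac tN\operatorname{tr}\Delta_{0,t},\qquad K_sSK_t-R_s\Sigma R_t=\frac{\Delta_{s,t}}{\hat x_t}+(1-\alpha_s\hat x_s)K_sSK_t. \tag{6}$$

The first identity gives $\alpha_t\hat x_t\asymp1$, and trivially $\alpha_0\hat x_0=1$. Since $\alpha_t\le C$, the sequence $1/\hat x_t$ is a.s. bounded. Taking integer $t$ and using monotonicity extends the bound to intervals. The second identity now gives (2). ∎

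**Lemma 2.** *Let a matrix function $B$ of $S$ depend smoothly on a parameter in an open subset of $\mathbb R^k$. Suppose that, a.s., $B$ and each of its partial derivatives are bounded in norm on compact sets, uniformly in $n$. If $B\asymp0$ on a dense set of parameters, then $B$ and all its derivatives are $\asymp0$ at every parameter.*

*Proof.* Fix $\Theta$. Almost surely, $\operatorname{tr}[\Theta B]\to0$ on a countable dense set. By the Arzelà–Ascoli theorem, every subsequence of these functions has a further subsequence that converges locally uniformly with all derivatives. The limit vanishes on a dense set, so it is zero. ∎

We have $\|\partial_t^kR_t\|=k!\,\|S^kR_t^{k+1}\|\le k!\,t^{-k}$. Together with the bound on $1/\hat x_t$, this shows that $R_t$, $K_t$ and $SK_t=(I-R_t)/(t\hat x_t)$ satisfy the boundedness condition of Lemma 2 on $t>0$. We may therefore differentiate (2), which proves (3).

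**Lemma 3.** *If $B$ is a function of $S$ with $\|B\|\le C$, then*

$$\mu^TB\zeta_i\asymp0,\qquad \zeta_0^TB\zeta_1\asymp0,\qquad \zeta_i^TB\zeta_i\asymp\operatorname{tr}[\Sigma B]/n_i .$$

*Proof.* Given $S$, each difference is a centered polynomial of degree at most two in standard Gaussian variables, with variance at most $C/n$. After a rotation it is a sum of independent terms $\lambda(g^2-1)+\nu g$ with $g\sim\mathcal N(0,1)$. Its fourth moment is therefore at most $C/n^2$, and the Borel–Cantelli lemma applies. ∎

## Appendix B: Proof of Theorem 1

The case $s=0$ of (2) reads $SR_t\asymp\hat x_t\Sigma R_t$. Therefore

$$R_t-\bar R_t=t\bar R_t(x_t\Sigma-S)R_t\asymp t(x_t-\hat x_t)\bar R_t\Sigma R_t .$$

By (1), $\frac1N\operatorname{tr}[R_t-\bar R_t]=\hat x_t-x_t$. Taking traces gives

$$(\hat x_t-x_t)\Big(1+\frac tN\operatorname{tr}[\bar R_t\Sigma R_t]\Big)\asymp0 .$$

The trace is nonnegative because $\bar R_t\Sigma$ and $R_t$ are positive semidefinite. Hence $\hat x_t\asymp x_t$ and $R_t\asymp\bar R_t$.

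Next put $y_t=tx_t$. Equation (1) and the resolvent identity give

$$\frac1{y_t}=\frac1t+\frac1N\operatorname{tr}[\Sigma\bar R_t],\qquad \bar R_s-\bar R_t=(y_t-y_s)\bar R_s\Sigma\bar R_t .$$

Subtract the first equation at $t$ from the same equation at $s$, and multiply by $y_sy_t$. The result is

$$(y_t-y_s)\,c_{s,t}=(t-s)\,x_sx_t. \tag{7}$$

For positive $s\ne t$, relation (2) now yields

$$R_s\Sigma R_t\asymp K_sSK_t=\frac{R_s-R_t}{(t-s)\hat x_s\hat x_t}\asymp\frac{\bar R_s-\bar R_t}{(t-s)x_sx_t}=M_{s,t}.$$

Since $\partial_x\psi\ge1$, implicit differentiation of (1) bounds every derivative of $x_t$ on compact sets, uniformly in $n$. Also $c_{s,t}\ge x_t\ge(1+t\operatorname{tr}[\Sigma]/N)^{-1}$. Lemma 2 therefore applies to $R_t-\bar R_t$ and to $R_s\Sigma R_t-M_{s,t}$. It gives

$$H\asymp\bar H,\qquad \operatorname{tr}[\Theta H\Sigma H]\asymp\eta_\Theta\quad\text{for }\Theta=\mu\mu^T+\kappa\Sigma. \tag{8}$$

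Finally, $m=\mu+\zeta_0-\zeta_1$ and $G(\mu_i)=\frac12((-1)^i\mu-\zeta_0-\zeta_1)^THm$. As $\|H\|\le1/(4\gamma)$, Lemma 3 gives

$$G(\mu_i)\asymp\frac{(-1)^i}2\mu^TH\mu+\frac12\Big(\frac1{n_1}-\frac1{n_0}\Big)\operatorname{tr}[\Sigma H],\qquad D\asymp\mu^TH\Sigma H\mu+\kappa\operatorname{tr}[(\Sigma H)^2]. \tag{9}$$

Substituting (8) into (9) proves the theorem. ∎

## Appendix C: Proof of Theorem 2(a)

The vector $m$ is independent of $S$, and it is a.s. bounded by Lemma 3 with $B=I$. Taking $\Theta=mm^T$ in (3) gives $\hat D\asymp D$.

Since $G(\mu_i)=G(m_i)-\zeta_i^THm$, we have

$$A_i-\hat A_i=\Big((-1)^i\zeta_i^THm-\frac{\operatorname{tr}[\Sigma H]}{n_i}\Big)+\frac{\operatorname{tr}[\Sigma H-SL]}{n_i}. \tag{10}$$

The first term tends to zero a.s. by Lemma 3, and the second by (3).

The function $\Phi'(r)(1+|r|)$ is bounded. Hence, whenever $\frac12\le\hat D/D\le2$,

$$|\hat\varepsilon_i-\varepsilon_i|\le C\Big(\frac{|\hat D-D|}{D}+\frac{|\hat A_i-A_i|}{\sqrt D}\Big). \tag{11}$$

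Thus $\hat\varepsilon_i\asymp\varepsilon_i$ if $\liminf\widetilde D>0$.

For the last assertion, (7) gives $\dot y_t=x_t^2/c_{t,t}\ge x_t^2$. So $\operatorname{tr}[\Sigma\bar H]/N=t^2\dot y_t\operatorname{tr}[\Sigma^2\bar R_t^2]/N$ is bounded away from zero when $\operatorname{tr}[\Sigma]/p$ is. Combining (8), (9) and $\operatorname{tr}[(\Sigma H)^2]\ge(\operatorname{tr}[\Sigma H])^2/p$ then gives $\liminf\widetilde D>0$. ∎

## Appendix D: Proof of Theorem 2(b)

By (11), it suffices to bound relative errors. We do so by keeping track of scales in (5). Put $V=Z/\sqrt N$ and $W=VV^T$. We use three Gaussian facts.

**(i)** Two integrations by parts give $\mathbb E\,\delta(U)^2\le\mathbb E\|U\|_F^2+\mathbb E\|\nabla U\|_F^2$, where $\nabla U$ is the Jacobian [17].

**(ii)** For $r>0$, $\mathbb P(\|Z\|>\sqrt p+\sqrt N+r)\le e^{-r^2/2}$ [18, Theorem II.13]. Thus every moment of $\|V\|$ is bounded.

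**(iii)** For Gaussian vectors $h$ that are not identically zero, $\mathbb E\|h\|^2=O_P(\|h\|^2)$, uniformly in the mean, covariance and dimension. To see this, normalize $\mathbb E\|h\|^2=1$ and let $\lambda$ be the largest eigenvalue of the covariance. For $r\le\frac12$, projection on a top eigenvector gives $\mathbb P(\|h\|^2\le r)\le\sqrt{r/\lambda}$. Since $\operatorname{Var}\|h\|^2\le4\lambda$, Chebyshev's inequality bounds the same probability by $16\lambda$. The smaller bound is at most $16r^{1/3}$.

*Step 1: the scale of the variance.* Fix a deterministic $a$ such that $w=\Sigma^{1/2}a$ is a unit vector, and set

$$\beta^2=\operatorname{tr}[\Sigma^2]/N,\qquad \rho^2=\|\Sigma w\|^2+\beta^2\le C .$$

Write $f\lesssim r$ if every moment of $\|f\|/r$ is bounded. All bounds below are uniform in $a$.

By (ii), the matrix

$$T_t=(I+t\Sigma W)^{-1}=I-t\Sigma V(I_N+tV^T\Sigma V)^{-1}V^T$$

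and its inverse are $\lesssim1$. We have $\Sigma^{1/2}R_t=T_t\Sigma^{1/2}$. For $b=a$, the vectors of Lemma 1 are therefore $u_s=T_sw$ and $v_t=V^Tu_t$, and $\dot u_t=-T_t^2\Sigma Ww$.

The matrix $(I-ww^T)Z$ is independent of $Z^Tw$. With $\chi=\|Z^Tw\|$ and an independent standard Gaussian vector $g$, it follows that $\Sigma Ww$ has the law of

$$\frac{\chi(\chi-w^Tg)}{N}\,\Sigma w+\frac{\chi}{\sqrt N}\,\frac{\Sigma g}{\sqrt N}.$$

Both scalar coefficients are $\lesssim1$ and tend to 1 in probability. The Gaussian vector $\Sigma w+\Sigma g/\sqrt N$ has mean square norm $\rho^2$. Using (iii) for the last bound, we get

$$u_t,v_t\lesssim1,\qquad \dot u_t,\dot v_t\lesssim\rho,\qquad \rho^2=O_P(\|\dot u_t\|^2)=O_P(a^TH\Sigma Ha)\quad\text{at }t=1/\gamma. \tag{12}$$

*Step 2: the error in (3).* Every term in the $Z$-differentials of $u_t$ and $\dot u_t$ has the form $B\Sigma\,dW\,y$ with $B,y\lesssim1$. As a linear map of $dZ$, such a term has Frobenius norm at most $2\beta\|B\|\|V\|\|y\|$. The map $dZ\mapsto dV^Ty$ has Frobenius norm $\|y\|$. In Frobenius norm, the Jacobians of $u_t,v_t$ are thus $\lesssim1$, and those of $\dot u_t,\dot v_t$ are $\lesssim\rho$.

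Apply $\partial_s^k\partial_t^l$ to (5), where $k,l\in\{0,1\}$. This operation commutes with $\delta$, so by (i) the left side has $L^2$ norm at most $C\rho^{k+l}/\sqrt N$. The last term of (5) equals $\frac1Nu_s^T(2I-T_s-T_t)u_t$. Its derivative obeys the same bound, because $\dot T_t\lesssim\|\Sigma\|\le\sqrt N\rho$ and the middle factor has no mixed derivative. Hence

$$\big\|a^T(\partial_s^k\partial_t^l\Delta_{s,t})\,a\big\|_{L^2}\le C\rho^{k+l}/\sqrt N. \tag{13}$$

By (13), a unit eigenvector of $\Sigma$ with eigenvalue $\sigma$ contributes at most $C\sigma(\sigma+\beta)^l/\sqrt N$ in $L^2$ to $\operatorname{tr}[\partial_t^l\Delta_{0,t}]$. Null vectors of $\Sigma$ contribute zero. Summing, and using $\operatorname{tr}[\Sigma]/N\le C\beta$, gives

$$\tfrac1N\operatorname{tr}[\partial_t^l\Delta_{0,t}]=O_P(\beta^{1+l}/\sqrt N).$$

By (6), $1-\alpha_t\hat x_t$ and its derivative are then $O_P(\beta/\sqrt N)$. We also have

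$$1/\hat x_t=O_P(1),\qquad |\partial_t\hat x_t|\le\operatorname{tr}[S]/N=O_P(\beta),\qquad a^TK_sSK_ta=\frac{v_s^Tv_t}{\hat x_s\hat x_t}.$$

Differentiate the second identity of (6) in both variables, and separately in $t$ at $s=0$. The product rule gives

$$a^T(LSL-H\Sigma H)a=O_P(\rho^2/\sqrt N),\qquad \tfrac1N\operatorname{tr}[SL-\Sigma H]=O_P(\beta^2/\sqrt N). \tag{14}$$

*Step 3: the relative errors.* Condition on $m$ and take $a=m/\|\Sigma^{1/2}m\|$. Then (12) and (14) give

$$\hat D-D=O_P(D/\sqrt n),\qquad \beta\,\|\Sigma^{1/2}m\|=O_P(\sqrt D).$$

Since $\mathbb E\|\Sigma^{1/2}m\|^2\ge\kappa\operatorname{tr}[\Sigma^2]\ge\beta^2$, fact (iii) turns the second bound into $\beta^2=O_P(\sqrt D)$. By (14), the second term of (10) is $O_P(\sqrt{D/n})$.

For the first term of (10), write $\zeta_i=\Sigma^{1/2}g_i/\sqrt{n_i}$ with $g_i$ standard Gaussian. That term equals $\delta\big((-1)^i\Sigma^{1/2}Hm/\sqrt{n_i}\big)$, where $\delta$ is now taken in the variable $g_i$. By (i), its second moment given $S$ is at most

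$$\frac{\mathbb E[D\mid S]}{n_i}+\frac{\operatorname{tr}[(\Sigma H)^2]}{n_i^2}\le\frac{2\,\mathbb E[D\mid S]}{n_i}.$$

Given $S$, the vector $\Sigma^{1/2}Hm$ is Gaussian, so (iii) gives $\mathbb E[D\mid S]=O_P(D)$. Therefore $\hat A_i-A_i=O_P(\sqrt{D/n})$, and (11) completes the proof. ∎
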